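\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{operation}[theorem]{Operation}
\DeclareMathOperator*{\E}{\mathbf{E}}
\newcommand{\Ent}{\mathbf{H}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Side}{\mathcal{S}}
\newcommand{\Ot}{\widetilde{O}}

\begin{document}
\title{Minimum Spanning Tree Construction with Near-Linear Messages Needs
$\Omega(\sqrt{\log n/\log\log n})$ Rounds on the Congested Clique}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the trade-off between rounds and messages for the exact \textit{minimum spanning tree (MST)} problem in the Congested Clique model, where each MST edge must be output by one of its endpoints.
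We show that a randomized $T$-round algorithm needs $n^{1+\Omega(1/T^2)}$ messages, for every $T$ up to a small constant times $\sqrt{\log n/\log\log n}$.
Hence an algorithm that sends $n\cdot\mathrm{poly}(\log n)$ messages needs $\Omega(\sqrt{\log n/\log\log n})$ rounds, although $O(1)$ rounds suffice when messages are not counted.
The bound holds even if nodes know all IDs and share random bits.
It is within a power of about two of the round bound of Pemmaraju and Sardeshmukh (FSTTCS 2016).

The hard instances are suggested by the degree-based sampling theorem of Pemmaraju and Sardeshmukh (arXiv 2014), by which a sparse sample leaves only $O(n)$ inter-component edges.
We show that finding the lightest of these few edges is inherently slow.
The main technical contribution is a method for proving that an inter-component edge stays undetected although both of its endpoints see it.
\end{abstract}

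\section{Introduction}
In the \textit{Congested Clique} model, $n$ nodes compute in synchronous rounds, and in each round every node may send an $O(\log n)$-bit message to every other node.
Each node starts out knowing its incident edges in an input graph, including the IDs of their other endpoints (the KT1 assumption).
The MST problem has driven much of the work on this model.
Lotker et al.~\cite{lotker} solved it in $O(\log\log n)$ rounds.
This was improved to $O(\log\log\log n)$ by Pemmaraju and Sardeshmukh~\cite{ps14} and Hegeman et al.~\cite{hegeman}, to $O(\log^* n)$ by Ghaffari and Parter~\cite{gp}, and to $O(1)$ by Jurdzi\'nski and Nowicki~\cite{jn}.
Nowicki~\cite{nowicki} then removed the randomness.

On dense inputs these algorithms may send $\Theta(n^2)$ messages, and this is far more than necessary.
Write $\Ot(\cdot)$ to hide $\mathrm{poly}(\log n)$ factors.
King, Kutten, and Thorup~\cite{kkt} showed that $\Ot(n)$ messages suffice in any KT1 network.
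On the clique, Hegeman et al.~\cite{hegeman} obtained $\Ot(n)$ messages in $O(\log^5 n)$ rounds and asked whether much faster algorithms can be as frugal.
Pemmaraju and Sardeshmukh~\cite{ps16} gave an algorithm with $O(\log^* n/\varepsilon)$ rounds and $\Ot(n^{1+\varepsilon}/\varepsilon)$ messages, and thus one with $O(\log n\log^* n/\log\log n)$ rounds and $\Ot(n)$ messages.
Izumi et al.~\cite{izumi} give recent trade-offs for general networks.

Much less is known about lower bounds.
The quadratic message bound in~\cite{hegeman} assumes that nodes do not know their neighbors' IDs.
Robinson~\cite{robinson23} proved that one-round MST algorithms need bandwidth $\Omega(\log^3 n)$.
Superlinear KT1 message bounds exist for other problems, such as spanners~\cite{robinson21} and exact graph optimization~\cite{dufoulon}.
The closest result is due to Assadi, Kol, and Zhang~\cite{akz24}, who showed that MST in $p$-pass dynamic streams needs $n^{1+\Omega(1/p)}$ space.
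Their hardness comes from edge deletions, and it disappears when each node sees its own edges.
We know of no published bound that excludes an MST algorithm with $O(1)$ rounds and $\Ot(n)$ messages on the Congested Clique.

\subsection{Main Results}
\begin{theorem}\label{thm:main}
There is a constant $\eta>0$ such that the following holds for all large $n$ and all integers $1\le T\le\eta\sqrt{\log n/\log\log n}$.
No Congested Clique algorithm can, on every input and with probability at least $2/3$, solve the MST problem within $T$ rounds and $n^{1+\eta/T^2}$ messages.
This holds with shared randomness, with weights in $\{1,\dots,n\}$, and even if a link may carry any number of $O(\log n)$-bit messages per round.
\end{theorem}
\noindent The theorem has the following consequences.
\begin{itemize}
\item An MST algorithm with $\Ot(n)$ messages needs $\Omega(\sqrt{\log n/\log\log n})$ rounds.
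With the algorithms of~\cite{hegeman,ps16}, this places the round complexity of MST with near-linear messages at $(\log n)^{\Theta(1)}$.
\item For $\log\log n/\log n\le\varepsilon\le1$, an MST algorithm with $n^{1+\varepsilon}$ messages needs $\Omega(1/\sqrt{\varepsilon})$ rounds.
So a polynomial dependence on $1/\varepsilon$, as in~\cite{ps16}, is necessary.
\end{itemize}
We prove the bound in a stronger model with a central coordinator.
In that model a spanning forest can be found in one round with $\mathrm{poly}(\log n)$ bits per node~\cite{agm}, so the difficulty is caused entirely by the weights.

\subsection{Inter-Component Edges in the Congested Clique Model}
\paragraph{What sampling leaves behind.}
The sampling theorem of~\cite{ps14} keeps each edge with probability about $\log^2 n$ divided by the smaller degree of its endpoints.
Only $O(n)$ edges then run between components of the sample (see~\cite{holm,chen} for sharper versions).
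The MST algorithm of~\cite{ps14} collects these leftover edges for many weight thresholds at once, and it recognizes them by exchanging component labels across edges.
That exchange is expensive in messages.
The cheap alternative is to add up linear sketches over a component, so that internal edges cancel~\cite{agm}.
However, an edge cancels only if both endpoints include it, so the nodes must first agree on a threshold.

\paragraph{Making cancellation slow.}
Our instances consist of dense random clusters, which sampling finds at once, and $o(n)$ light edges between clusters.
The clusters are arranged in trees, and a cluster may be joined to its parent by a star, called its \textit{link}.
Two effects alternate along a path to the root.

First, a cluster has many children, and from inside the cluster its own link looks just like theirs.
We show that as long as the children say little about their links, the cluster cannot detect its own link.
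Second, after a link is detected, one more round is needed to isolate it.
The reason is that the hub of the link also carries heavier stars, called \textit{masks}, and does not yet know the threshold that separates the link from the masks.

For the two effects to combine, all the stars at one hub must together look like a single link of the level below.
With $s$ bits per node and $r$ rounds, the stars therefore have up to $s^{O(r)}$ edges.
Each cluster needs $s^{O(r)}$ children, and so $n=s^{O(r^2)}$.

\paragraph{Handling shared edges.}
Since both endpoints see every edge, conditioning on a transcript correlates the inputs of all nodes.
For the analysis only, we choose a small \textit{core} in each cluster and reveal every cluster edge that avoids it.
The unrevealed edges to the core make each other node insensitive to a few extra edges.
The protocol cannot find the core, so the core communicates little, and we can afford to ignore what it said.
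After that the conditional distribution is a product over subtrees.

Several ingredients come from earlier work.
Discounting the messages of a small set of players is used in~\cite{ny,ako,akz22}.
There the set is built into the instance, whereas a bound on total communication forces us to keep it secret.
The masks are analyzed by the chain-rule argument for Augmented Index~\cite{mnsw}, which also underlies~\cite{akz24}.
The comparison of a cluster with and without one child is modeled on the cavity method~\cite{mm}.

\subsection{Preliminaries}
\paragraph{MST problem.}
The input is a weighted clique on nodes with IDs $[n]=\{1,\dots,n\}$, and each node knows the weights of its incident edges.
Each node outputs some incident edges, and the union of the outputs must be an MST.
The lower bound therefore also applies when every node must learn the whole tree, as in~\cite{ps14}.

\paragraph{Coordinator protocols.}
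An \textit{$(r,s)$-protocol} is a deterministic protocol between the nodes and a coordinator who has no input.
In each of $r$ rounds, every node sends a string to the coordinator and then receives a string from it.
The \textit{history} $h_u^t$ of node $u$ at time $t$ consists of its ID and the strings it sent and received in rounds $1,\dots,t$, written out in a prefix-free code.
The \textit{transcript} $\tau_t$ is the list of all histories.
We require that $\sum_u|h_u^t|\le sn$ for all inputs and all $t$, and that $h_u^t$ determines the length of the next string of $u$.
In round $r$ each node \textit{announces} some incident edges with their true weights.

\begin{lemma}\label{lem:sim}
Suppose that on every input, with probability at least $2/3$, an algorithm solves MST within $T$ rounds and $\mathcal{M}$ messages.
Then for every input distribution there is a $(2T+2,\,O((\mathcal{M}/n+T)\log n))$-protocol that announces all edges of an MST with probability at least $2/3$.
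\end{lemma}
\begin{proof}
Fix the random bits by averaging, and simulate each round by two rounds.
In the first, each node uses a field of $O(\log n)$ bits to report how many messages it wants to send.
The coordinator tells all nodes to stop if the running total would exceed $\mathcal{M}$.
In the second, the nodes send their addressed messages and the coordinator forwards them with the senders' IDs.
Two more rounds of the same kind announce the outputs, unless there are more than $2n$ of them.
\end{proof}

\paragraph{Views.}
Our inputs have weights in $[a+1]$ for a parameter $a$, and we treat pairs of weight $a+1$ as non-edges.
The \textit{view} of a node is the set of pairs (neighbor's ID, weight) of its edges.
Extend the protocol arbitrarily, respecting lengths, so that every subset of $[n]\times[a]$ is a possible view.
Let $\V(h)$ be the set of views on which a node sends the strings recorded in the history $h$ when it receives the strings recorded in $h$.
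Let $\V(h,o)\subseteq\V(h)$ be the set of those views on which its next string is $o$.

\paragraph{Information theory.}
Logarithms are to base 2.
We write $\Ent$ for entropy, $\KL$ for relative entropy, and $\TV$ for total variation distance.
Two distributions are \textit{$\gamma$-close} if their distance is at most $\gamma$.
Besides the chain rule and Kraft's inequality, we use these standard facts~\cite{ct}:
\begin{itemize}
\item $\TV\le\sqrt{\KL}$ (Pinsker's inequality).
\item Relative entropy with respect to a product measure is at least the sum of the relative entropies of the marginals (superadditivity).
\item The entropy of a prefix-free string is at most its expected length.
\item $I(X;Y)\le\E\KL(\mathrm{law}(Y\mid X)\,\|\,\rho)$ for every distribution $\rho$.
\end{itemize}

\section{A Hard Distribution via Nested Stars}\label{sec:dist}
In this section we define the random input $G$ and establish its symmetries.
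From now on $n$ is large, and we fix an $(r,s)$-protocol whose integer parameters satisfy
\begin{equation}\label{eq:regime}
r\ge2,\qquad s\ge\max\{8r,\log n\},\qquad s^{10^5r^2}\le n .
\end{equation}
All constants hidden by $O(\cdot)$ are absolute. Set
\begin{gather*}
\delta=s^{-2},\qquad q=\delta^4,\qquad K=s^6,\qquad a=K^r,\qquad\Lambda=a^3,\\
M=\Lambda^3,\qquad d=\Lambda^{18},\qquad N_*=\Lambda^{24}d^{2r-1},\qquad m=\lfloor n/(3raN_*)\rfloor .
\end{gather*}
Then $1/\Lambda\le\min\{q^3,\delta^2/a^2\}$, $N_*\le n^{0.01}$, and $m\ge n^{0.9}$.

\subsection{Clusters and Stars}
For $0\le j\le r$, split $[a]$ into $K^j$ intervals of equal length, called the \textit{level-$j$ ranges}.
A range $I$ of level $j<r$ consists of $K$ ranges $I_1<\dots<I_K$ of level $j+1$.

\begin{definition}[pattern, star]
A random \emph{pattern} of a range $I$ is the following subset of $I$.
If $|I|=1$, it is $I$.
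Otherwise choose, independently, a uniform $x\in[K]$, fair bits $\beta_b$, and random patterns $\pi_b$ of the ranges $I_b$.
The pattern is the union of the $\pi_b$ with $b>x$ and $\beta_b=1$.

A \emph{star} with range $I$ consists of a vertex $v$ (its \emph{hub}), a vertex $u_i$ for each $i\in I$ (its \emph{tips}), and a random pattern $\pi$ of $I$.
When the star is \emph{on}, $G$ has an edge $\{v,u_i\}$ of weight $i$ for each $i\in\pi$.
\end{definition}

\paragraph{Clusters.}
For each $w\in[a]$ there are $m$ \textit{trees of weight $w$}.
Each is a complete $d$-ary tree with $2r$ layers, named from the bottom to the root
\[\A_0,\ \B_1,\ \A_1,\ \B_2,\ \dots,\ \A_{r-1},\ \B_r .\]
Each tree node is a \textit{cluster}, that is, a separate set of vertices of $G$.
A cluster in the $i$-th layer from the bottom ($0\le i<2r$) has $\Lambda^{24}d^i$ vertices.
The range of a cluster in $\A_j$ or $\B_j$ is the level-$j$ range that contains $w$.
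The word \textit{layer} will refer to all trees together, so each layer has $amN_*\in[n/4r,\,n/3r]$ vertices.
The remaining vertices, at least $n/3$ of them, form one more cluster, the \textit{sink}, with range $[a]$.

\paragraph{Stars.}
Every cluster $c$ of a tree has a bit $\xi_c$, equal to 1 with probability $q$, and has the following \textit{own stars}. Let $I$ be its range.
\begin{itemize}
\item A $\B$-cluster has one star, its \textit{link}, with range $I$.
The tips lie in $c$, and the hub lies in the parent of $c$ (in the sink if $c$ is a root).
The link is on if $\xi_c=1$.
We set $\alpha_c=1$, and we call $c$ \textit{closed} if $\xi_c=0$.
\item For an $\A$-cluster, let $x=x_c$ be the index such that its parent has range $I_x$.
The cluster has a bit $\alpha_c$, equal to 1 with probability $q$, and fair bits $\beta_{c,b}$ for $b>x$.
It has one star with range $I_b$ for each $b\ge x$, and these stars share a hub in $c$.
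The star for $b=x$ is the \textit{link}. Its tips lie in the parent, and it is on if $\alpha_c=\xi_c=1$.
The stars for $b>x$ are the \textit{masks}. Their tips lie in the sink, and mask $b$ is on if $\alpha_c=\beta_{c,b}=1$.
We call $c$ \textit{closed} if $\alpha_c=0$.
\end{itemize}
So a cluster is closed with probability $1-q$, and then all its own stars are off.
The vertices of its own stars are its \textit{inner ends} if they lie in $c$ and its \textit{outer ends} otherwise.
All hubs and tips are fixed in advance, in the same way in every tree.
They are distinct, apart from the shared hubs just described.

\paragraph{Cluster edges and IDs.}
Put $\Delta=\lfloor\sqrt n\rfloor$ for the sink and $\Delta=\Lambda^{12}$ for the other clusters, and put $p=M/\Delta$.
In a cluster with range $I$, each pair of vertices is an edge of weight $i$ with probability $p$, for each $i\in I$, and is a non-edge otherwise.
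These are the \textit{cluster edges}.
IDs are assigned by a uniformly random bijection $\sigma$ from the vertices to $[n]$.
All these random choices are independent.
The protocol is given only the resulting weighted graph $G$ on $[n]$.

\begin{lemma}\label{lem:mst}
The link of a root $P$ is a single edge. If $\xi_P=1$, this edge is in every MST of $G$.
\end{lemma}
\begin{proof}
If the tree has weight $w$, the link has range $\{w\}$.
Every other edge leaving the tree belongs to a mask.
Its weight lies in some $I_b$ with $b>x$, where $w\in I_x$, and so exceeds $w$.
Thus the link is the unique lightest edge of a cut.
\end{proof}

\subsection{Cores, Records, and Pieces}
The objects defined next serve only the analysis.
In each cluster fix $M$ disjoint \textit{blocks} $W_1,\dots,W_M$ of $\Delta$ vertices each, avoiding all hubs and tips.
A vertex is \textit{free} if it is in no block and no star. At least half of each cluster is free.
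Choose $k\in[M]$ uniformly, independently of everything else.
The \textit{core} of a cluster is $W_1\cup\dots\cup W_{k-1}$.

The \textit{side information} $\Side$ consists of $\sigma$, $k$, all patterns, and the status of every pair inside a cluster that has no endpoint in the core.
The \textit{hidden variables} are the bits $\alpha,\beta,\xi$ and the statuses of the remaining pairs inside clusters (the \textit{core edges}).
Given $\Side$ they are independent, and we call their distribution the \textit{prior}.
Given $\Side$ and $\tau_t$, a vertex $u$ is \textit{consistent} under a setting of the hidden variables if its view under that setting lies in $\V(h_u^t)$.
The \textit{posterior}, that is, the distribution of the hidden variables given $(\Side,\tau_t)$, is the prior conditioned on all vertices being consistent.

\begin{definition}[record, data]
The \emph{record} of a vertex $u$ at time $t$ consists of $h_u^t$, the set $Y_u$ of pairs in its view that come from cluster edges other than core edges, and the list of IDs of the core of its cluster.
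The \emph{data} of a set of vertices consists of their records and the patterns of the stars that lie entirely in the set.
\end{definition}

\begin{definition}[interior, piece]
The \emph{interior} of a tree cluster $c$ is the union of $c$ and the pieces of its children.
The \emph{piece} of $c$ is its interior together with its outer ends.
The \emph{variables of $c$} are the bits of the clusters in its subtree and the core edges incident on its piece.
If $P$ is the parent of $c$, then $P-c$ denotes the union of $P$ and the pieces of its other children.
\end{definition}
\noindent The pieces of distinct clusters of one layer are disjoint.

\subsection{Exchanging Vertices and Subtrees}
Each of the next two operations is a probability-preserving involution of the sample space.

\begin{operation}[vertex exchange]
Two vertices of the same cluster trade their IDs and their cluster edges.
\end{operation}
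If neither vertex belongs to a star that is on, then $G$ does not change, and the two vertices trade histories.
If in addition neither is in the core, then they trade records and no other record changes.
In particular, all vertices of a cluster that lie on no star have the same expected history length.
So if $u$ is such a vertex, in the sink or at a fixed position of a uniformly random cluster of a layer, then
\begin{equation}\label{eq:budget}
\E|h_u^t|\le\frac{sn}{n/8r}\le s^2 .
\end{equation}

\begin{operation}[interior exchange]
Let $c$ and $c'$ have the same position in their trees and the same range.
Corresponding clusters of their subtrees trade IDs and cluster edges.
Corresponding proper descendants also trade bits and patterns.
Corresponding sink vertices of the two interiors undergo a vertex exchange.
\end{operation}
If $c$ and $c'$ are both closed, then $G$ does not change, the two interiors trade their data, and no other record changes.

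We say that IDs are \textit{fresh} if they are drawn uniformly from $[n]$, independently of each other and of everything else.
Fresh patterns and a fresh index $x\in[K]$ are likewise independent new samples.

\begin{lemma}\label{lem:anon}
Fix $L\le n/2a$ disjoint tuples of vertices, all of the same length, at most $a$.
Let $\Psi_i$ consist of the IDs of tuple $i$ and of auxiliary variables that are i.i.d.\ over $i$ and independent of $\sigma$.
Let $\Theta$ be any random variable and let $i\in[L]$ be uniform.
Then $(\Theta,\Psi_i)$ is $O(\sqrt{\Ent(\Theta)/L+a^2L/n})$-close to $(\Theta,\Psi)$, where $\Psi$ has fresh IDs and independent auxiliary variables.
\end{lemma}
\begin{proof}
The relative entropy of $(\Psi_1,\dots,\Psi_L)$ with respect to $L$ independent copies of $\Psi$ is at most $\sum_{j<aL}\log\frac{n}{n-j}=O(a^2L^2/n)$.
Conditioning on $\Theta$ raises it by at most $\Ent(\Theta)$ on average.
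Now apply superadditivity and Pinsker's inequality.
\end{proof}

\begin{lemma}[freshness]\label{lem:fresh}
Fix a time, and let $c$ be a uniformly random cluster of a layer.
Each of the following replacements changes the stated joint distribution by $O(q)$ in total variation.
\begin{enumerate}
\item[(a)] Jointly with the range of $c$ and the data of its interior: replace $x_c$ (if defined), the patterns of its own stars, and the IDs of its outer ends by fresh ones.
\item[(b)] Jointly with $c$ and the records of its outer ends: replace the IDs of its inner ends by fresh ones.
\item[(c)] Let $c$ have parent $P$. Take the distribution, given $\alpha_c=1$, of $c$, the data of $P-c$, the pattern of the link of $c$, and the IDs of its inner ends. Drop the conditioning, and replace the pattern and these IDs by fresh ones.
\end{enumerate}
\end{lemma}
\begin{proof}
The piece of a root has at most $n^{0.02}$ vertices.
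Apart from its history, each record has entropy $O((aMN/\Delta+M\Delta)\log n)\le n^{0.52}$, where $N$ is the size of the vertex's cluster.
Averaged over the trees, the histories in such a piece have total expected length at most $sn/am\le4rsN_*$.
So in all three parts, the data or records $\Theta$ that we keep satisfy $\Ent(\Theta\mid c)\le n^{0.6}$.
We will apply Lemma~\ref{lem:anon} for each fixed $c$ with $L=m$, taking one tuple from each tree of a given weight.
By concavity of the square root, its average error is $O(1/\Lambda)$.

(a) Let $c'$ be uniform among the clusters with the same position and range as $c$.
Both are closed except with probability $2q$.
By interior exchange, we may replace the data of the interior of $c$ by that of $c'$ at a cost of $2q$.
The pair $(c,c')$ is exchangeable, so it is equivalent to keep the interior of $c$ and take the index, patterns, and outer IDs of $c'$.
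Given $c$, the index $x_{c'}$ is uniform.
Lemma~\ref{lem:anon}, applied for each possible weight of the tree of $c'$, makes the patterns and IDs fresh.

(b) Let $c'$ have the position of $c$ in a uniformly random tree of the same weight.
Interior exchange replaces the inner IDs of $c$ by those of $c'$ at a cost of $2q$. Now apply Lemma~\ref{lem:anon}.

(c) Choose $c'$ as in (b).
Extend the interior exchange so that $c$ and $c'$ also trade their bits $\alpha,\beta$ and their own patterns, and so that the tips of their masks undergo vertex exchange.
If $\xi_c=\xi_{c'}=0$, this changes neither $G$ nor the data of $P-c$.
The bits $\xi$ are independent of the bits $\alpha$.
So at a cost of $2q$ we may condition on $\alpha_{c'}=1$ instead of $\alpha_c=1$ and use the pattern and inner IDs of $c'$.
Apply Lemma~\ref{lem:anon} with $\alpha_{c'}$ and the pattern as auxiliary variables.
Conditioning on $\alpha_{c'}=1$ raises its error to at most $O(1/(q\Lambda))=O(q)$.
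\end{proof}

\section{What a Single Vertex Can Reveal}\label{sec:local}
In this section we show that the core edges of a vertex hide a few extra edges at that vertex.
Fix a time $t$.
Let $u$ be a vertex outside the core, and let $C$ be the set of pairs given by its core edges, drawn from the prior.
For a set $y$ of extra pairs and a set $F$ of values of $C$, define
\[\ell_u(y,F)=\Pr_C\big[\,C\in F\text{ and }Y_u\cup C\cup y\in\V(h_u^t)\,\big].\]
We omit $F$ when it is the set of all values.
The function $\ell_u$ is determined by the record of $u$ and the range of its cluster.
A ratio with denominator zero is read as zero.

\subsection{Adding Edges to a Block}
In this subsection and the next, $P$ is either the sink or a uniformly random cluster of a layer.
Its range is $I$, its size is $N$, $u$ is a free vertex at a fixed position of $P$, and $h=h_u^t$.

Let $D_i$ be the edges from $u$ to $W_i$, let $D=D_k$, and let $\mu$ be the distribution from which each $D_i$ is drawn.
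Let $\Omega$ consist of $P$, $\sigma$, $k$, $h$, and the edges from $u$ to vertices outside $W_1\cup\dots\cup W_k$.
Let $f(D')$ be the value that $\ell_u(\emptyset)$ takes when $D$ is replaced by $D'$ and $h$ is kept.
The function $f$ is determined by $\Omega$. Put $\bar f=\E_{D'\sim\mu}f(D')$.

A \textit{block tuple} for $D'$ is a uniformly random tuple $(z_i)_{i\in I}$ of distinct vertices of $W_k$ that are non-neighbors of $u$ in $D'$.
One exists except with probability $O(ap)$, which we absorb in the errors below.

\begin{lemma}\label{lem:block}
Let $D'\sim\mu$ be independent of $\Omega$.
\begin{enumerate}
\item[(i)] $(\Omega,D)$ is $O(1/\Lambda)$-close to $(\Omega,D')$. Also $\E|f(D')/\bar f-1|=O(1/\Lambda)$ and $\E\log(1/\bar f)\le s^2$.
\item[(ii)] Fix $\pi\subseteq I$ and let $z$ be a block tuple for $D'$. Adding to $D'$ an edge of weight $i$ to $z_i$, for each $i\in\pi$, gives a distribution $O(1/\Lambda)$-close to $\mu$.
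\item[(iii)] Jointly with $P$ and the record of $u$, the IDs of a block tuple for $D$ are $O(1/\Lambda)$-close to fresh IDs.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Recall that $k$ is independent of $G$.
For $k=i$, let $\rho_i$ be the distribution of $D_i$ given $\Omega$, and let $\rho'_i$ have density $f/\bar f$ with respect to $\mu$.
The chain rule, in the order $D_M,\dots,D_1$, and \eqref{eq:budget} give
\[\sum_{i=1}^M\E\KL(\rho_i\|\mu)\le\Ent(h)\le s^2 .\]
Let $f_i$ be the probability that the view of $u$ stays in $\V(h)$ when $D_1,\dots,D_i$ are redrawn.
Then $f_0=1$, $f(D)=f_{k-1}$, and $\bar f=f_k$.
Therefore $\E\KL(\rho_i\|\rho'_i)=\E\KL(\rho_i\|\mu)-\E\log(f_{i-1}/f_i)$.
Summing gives, for every $j\le M$,
\[\sum_{i\le j}\E\KL(\rho_i\|\rho'_i)+\E\log(1/f_j)\le s^2 .\]
All terms are nonnegative, so $\E\log(1/\bar f)\le s^2$.
By Pinsker's inequality, $\rho_k$ is at expected distance at most $s/\sqrt M\le1/\Lambda$ from both $\mu$ and $\rho'_k$.
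This gives the other two claims.

(ii) Add one edge of weight $i$ to a uniformly random non-neighbor.
At a configuration with $n_i$ edges of weight $i$ and $n_0$ non-neighbors, the result has density
\[\frac{n_i(1-|I|p)}{(n_0+1)p}\ \ge\ \frac{n_i}{M}\,(1-ap)\,\frac{\Delta}{\Delta+1}\]
with respect to $\mu$.
Under $\mu$, $n_i$ is binomial with mean $M$, so the distance from $\mu$ is $O(1/\sqrt M)$.
Adding at most $a$ edges one at a time gives distance $O(a/\sqrt M)=O(1/\Lambda)$.

(iii) A uniformly random tuple of distinct vertices of $W_k$ can be coupled to equal a block tuple except with probability $a^2p$.
By vertex exchange, we may replace it by any fixed tuple of free vertices other than $u$.
Apply Lemma~\ref{lem:anon}, given $P$, to $L=\lfloor N/\sqrt\Delta\rfloor$ disjoint such tuples.
Given $P$, the record has entropy $O(s^2+(aMN/\Delta+M\Delta)\log n)$.
This is $O(L/\Lambda^2)$ both when $\Delta=\Lambda^{12}$ and $N\ge\Lambda^{24}$, and when $\Delta=\lfloor\sqrt n\rfloor$ and $N\ge n/3$.
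Finally, $a^2L/n\le a^2/\sqrt\Delta\le1/\Lambda^2$.
\end{proof}

\begin{lemma}\label{lem:edge}
Let $z$ be a fresh ID and let $i\in I$ be determined by $P$.
Except with probability $O(\delta/a)$,
\begin{equation}\label{eq:quiet}
\big|\ell_u(\{(z,i)\})-\ell_u(\emptyset)\big|\le(\delta/a)\,\ell_u(\emptyset).
\end{equation}
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:block}(iii) we may take $z$ from a block tuple.
The two quantities are then $f(D^+)$ and $f(D)$, where $D^+$ is $D$ with one edge added.
By parts (i) and (ii) and Markov's inequality, each lies in $(1\pm\delta/3a)\bar f$ except with probability $O(a/(\delta\Lambda))=O(\delta/a)$.
\end{proof}

\subsection{Masking a Star for One More Round}
Now let $P$ be an $\A$-cluster and let $t<r$.
Suppose we are given an index $x$, patterns $\pi_b$ of the ranges $I_b$ for $b\ge x$, and IDs $z_i$.
For a bit vector $\beta=(\beta_b)_{b>x}$ define
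\begin{gather*}
y_b=\{(z_i,i):i\in\pi_b\},\qquad y(\beta)=\bigcup_{b>x,\ \beta_b=1}y_b,\\
X_0(C,\beta)=Y_u\cup C\cup y(\beta),\qquad X_1(C,\beta)=X_0(C,\beta)\cup y_x .
\end{gather*}
These are the views of a hub whose link is off and on, respectively.

\begin{definition}[safe family]
A family $(F_\beta)$ of sets of values of $C$ is \emph{safe} if, for every value $C$ and every string $o$,
\[\Pr_\beta\big[C\in F_\beta,\ X_0(C,\beta)\in\V(h,o)\big]\le2\Pr_\beta\big[X_1(C,\beta)\in\V(h,o)\big],\]
where $\beta$ is uniform.
Its \emph{value} is $\E_\beta\min\{1,\ell_u(y(\beta),F_\beta)/\ell_u(\emptyset)\}$.
\end{definition}
The inequality is required for each $C$ separately, because the core edges may all be revealed in round $t+1$.

\begin{lemma}\label{lem:mask}
For a fresh index, fresh patterns, and fresh IDs, the largest value of a safe family has expectation $1-O(\delta)$.
\end{lemma}
\begin{proof}
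The largest value depends only on the range, the record, the index, the patterns, and the IDs.
So by Lemma~\ref{lem:block}(iii) we may take the IDs from a block tuple for $D$ and regard each $y_b$ as a set of edges into $W_k$.

Fix $\Omega$, and call $D'$ \textit{regular} if $|f(D')/\bar f-1|\le\delta$.
Consider the following channel with input $D'$.
If $D'$ is irregular, it outputs $\bot$.
Otherwise it draws $C$ from the prior conditioned on the resulting view lying in $\V(h)$.
It then outputs $(C,o)$, where $o$ is the next string sent on that view.
The length $|o|$ is determined by $h$.
Compare the output with the distribution that gives mass $1/2$ to $\bot$ and mass $\Pr[C]\,2^{-|o|-1}$ to $(C,o)$.
On every input, the ratio of the probabilities is at most $2^{|o|+2}/\bar f$.
Hence, whatever the input distribution, the output carries at most $|o|+2+\log(1/\bar f)$ bits of information about the input.
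By \eqref{eq:budget} and Lemma~\ref{lem:block}(i), this bound has expectation $O(s^2)$.

Let $p_0$ and $p_1$ be the output distributions on the inputs $D\cup y(\beta)$ and $D\cup y(\beta)\cup y_x$, with $\beta$ uniform. We claim that
\begin{equation}\label{eq:tv}
\E\TV(p_0,p_1)=O(\delta).
\end{equation}
To prove this, draw $D'\sim\mu$, a block tuple for $D'$, and patterns and fair bits $\beta_b$ for \emph{all} $b\in[K]$.
Feed $D'\cup\bigcup_{\beta_b=1}y_b$ to the channel.
For uniform $x$, the chain rule gives
\[I\big(\beta_x;\text{output}\mid x,\Omega,D',y_1,\dots,y_K,\beta_1,\dots,\beta_{x-1}\big)=O(s^2/K)=O(\delta^2).\]
By Pinsker's inequality, \eqref{eq:tv} holds with $D$ replaced by $D^*=D'\cup\bigcup_{b<x,\,\beta_b=1}y_b$.
Given $D^*$, the vertices $z_i$ with $i\in I_x\cup\dots\cup I_K$ are uniformly random distinct non-neighbors.
So by Lemma~\ref{lem:block}(i) and (ii), $(\Omega,D^*,x,(y_b)_{b\ge x})$ is $O(1/\Lambda)$-close to $(\Omega,D,x,(y_b)_{b\ge x})$.
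This proves \eqref{eq:tv}.

Call $(C,o)$ \textit{balanced} if $p_0(C,o)\le\frac32p_1(C,o)$.
Let $F_\beta$ be empty if $D\cup y(\beta)$ is irregular.
Otherwise let it contain each $C$ such that $X_0(C,\beta)\in\V(h,o)$ for some balanced $(C,o)$.
The left side of the safety inequality is zero for unbalanced pairs.
For balanced pairs it is at most
\[\frac{(1+\delta)\bar f\,p_0(C,o)}{\Pr[C]}\le\frac32\cdot\frac{(1+\delta)\bar f\,p_1(C,o)}{\Pr[C]}\le\frac32\cdot\frac{1+\delta}{1-\delta}\,\Pr_\beta\big[X_1(C,\beta)\in\V(h,o)\big].\]
So the family is safe.
If $D$ is regular, its value is at least
\[(1-2\delta)\,p_0(\text{balanced pairs})\ge(1-2\delta)\big(1-p_0(\bot)-3\,\TV(p_0,p_1)\big).\]
By Lemma~\ref{lem:block}(i) and (ii), each of $D$ and $D\cup y(\beta)$ is irregular with probability $O(1/(\delta\Lambda))=O(\delta)$.
Together with \eqref{eq:tv}, this proves the lemma.
\end{proof}

\subsection{From Free Vertices to Stars}
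A tip $u$, or the hub $u$ of the link of a root, has exactly one potential star edge.
Let $e_u$ be the pair that this edge would add to the view of $u$.
We call $u$ \textit{quiet} at time $t$ if \eqref{eq:quiet} holds with $(z,i)=e_u$.
The next theorem collects what we need from this section.

\begin{theorem}\label{thm:local}
Let $c$ be a uniformly random cluster of a layer, and let $t\le r$.
\begin{enumerate}
\item[(1)] With probability $1-O(\delta)$, all vertices of the own stars of $c$ that are tips in $c$ or lie in the sink are quiet at time $t$.
\item[(2)] Let $c$ be an $\A$-cluster and $t<r$. Take $u$ to be the hub of its own stars, and use its actual index, patterns, and outer IDs. Then the largest value of a safe family has expectation $1-O(\delta)$.
\end{enumerate}
\end{theorem}
\begin{proof}
At a cost of $O(q)$, Lemma~\ref{lem:fresh} makes the opposite ends of the stars fresh.
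We use part (a) for vertices in $c$ and part (b) for vertices in the sink.
At a further cost of $q$, restrict to the event that $c$ is closed.
On this event each vertex in question can be exchanged with a free vertex of its cluster.
Now (1) follows from Lemma~\ref{lem:edge} and a union bound over at most $a$ vertices, and (2) follows from Lemma~\ref{lem:mask}.
\end{proof}

\section{What a Cluster Can Reveal}\label{sec:cluster}
The results of Section~\ref{sec:local} do not rule out cancellation: a sum of sketches can reveal an edge that no single sketch reveals.
In this section we show that the links of the children of a cluster prevent this.
Throughout, we fix a time $t$.

\subsection{Ignoring the Cores}
Given $(\Side,\tau_t)$, let $\nu_c$ be the prior on the variables of $c$, conditioned only on the vertices of the piece of $c$ being consistent.

\begin{lemma}[locality]\label{lem:locality}
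Let $c$ be a uniformly random cluster of a layer.
The expected distance between $\nu_c$ and the posterior of the variables of $c$ is $O(1/\Lambda)$.
Hence $\Pr[\mathcal{E}]=\E\nu_c(\mathcal{E})\pm O(1/\Lambda)$ for every event $\mathcal{E}$ determined by $c$, $\Side$, $\tau_t$, and the variables of $c$.
\end{lemma}
\begin{proof}
Let $\Gamma$ be the union of the core of the sink and the cores of the next layer up, if there is one.
Fix $\Side$.
For a possible transcript $\tau$, let $J(\tau)$ be its probability, and let $J^*(\tau)$ be the prior probability that all vertices outside $\Gamma$ are consistent with it.
Let $\nu^*$ be the prior conditioned on the latter event.
The relative entropy of the posterior with respect to $\nu^*$ is $\log(J^*(\tau)/J(\tau))$.

Let $\lambda(\tau)$ be the total length of the histories of $\Gamma$.
Fix the hidden variables and these histories.
By induction on the rounds, at most one transcript contains these histories and leaves all vertices outside $\Gamma$ consistent.
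Kraft's inequality therefore gives $\sum_\tau2^{-\lambda(\tau)}J^*(\tau)\le1$.
By Jensen's inequality,
\[\E\log\big(J^*(\tau_t)/J(\tau_t)\big)\le\E\lambda(\tau_t).\]

The pieces of the layer avoid $\Gamma$.
The views in the piece of $c$ depend only on the variables of $c$, and those variables affect only vertices of that piece and of $\Gamma$.
So under $\nu^*$ the variables of different clusters of the layer are independent, with distributions $\nu_c$.
The layer has at least $m$ clusters, and it has $d$ clusters for each cluster of the next layer.
By superadditivity and \eqref{eq:budget}, the expected relative entropy for a random $c$ is at most
\[\frac{s^2M\Lambda^{12}}{d}+\frac{s^2M\sqrt n}{m}=O(1/\Lambda^2).\]
Pinsker's inequality completes the proof.
\end{proof}

\subsection{Hiding a Star Among the Links of the Children}
For $\xi\in\{0,1\}$, let $g_c(\xi)$ be the prior probability, given $\alpha_c=1$ and $\xi_c=\xi$, that all vertices of the piece of $c$ other than the outer ends of its link are consistent.

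\begin{definition}[exposure]
A cluster $c$ is \emph{exposed} at time $t$ if $g_c(1)<(\delta/8)\,g_c(0)$.
The \emph{exposure} of a layer is $\Pr[c\text{ is exposed}\mid\alpha_c=1]$, where $c$ is uniform in the layer.
\end{definition}

A \textit{probe} $y$ in a cluster $P$ assigns a set of extra pairs to each vertex of a tuple $U$ of non-core vertices of $P$.
We write $0$ for the probe on $U$ that adds nothing.
For a set $F$ of values of the core edges $C_U$ of $U$, we define three prior probabilities.
In each, the pairs of $y$ are added to the views, and we require that $C_U\in F$.
\begin{itemize}
\item $\ell(y,F)$: the vertices of $U$ are consistent, with all stars removed.
\item $Z_P(y,F)$: the interior of $P$ is consistent, with the own stars of $P$ removed.
\item $Z_{P-c}(y,F)$: the set $P-c$ is consistent, with the own stars of $P$ and the link of $c$ removed.
\end{itemize}
Again we omit $F$ when it is the set of all values. Thus $\ell(y)$ is the product of the $\ell_u$ over $u\in U$.

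The \textit{own probe} of $P$ sits on its inner ends.
For a $\B$-cluster, it consists of the pairs that the link gives to the tips when it is on.
For an $\A$-cluster, it gives $y(\beta)$ to the hub, where the index, patterns, and IDs are the actual ones and $\beta$ is a new uniform vector.

\begin{theorem}\label{thm:cavity}
Let $P$ be a uniformly random cluster of a layer, and suppose that the layer below has exposure at most $\theta$ at time $t$.
Then with probability at least $1-\theta-O(\delta)$, the own probe $y$ of $P$ satisfies
\begin{equation}\label{eq:cavity}
\frac{Z_P(y,F)}{Z_P(0)}\ge\min\Big\{1,\frac{\ell(y,F)}{\ell(0)}\Big\}-2\delta\qquad\text{for all }F .
\end{equation}
\end{theorem}
\begin{proof}
Let $c$ be a uniformly random child of $P$.
We prove a similar inequality for the link of $c$, move it to the own probe of $P$, and then put $c$ back.

\medskip\noindent\textit{Step 1: the link of $c$.}
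Let $U$ be the outer ends of this link, and let $y$ be the pairs that it gives them when it is on.
Put $q_1=q$ and $q_0=1-q$. For $\xi\in\{0,1\}$ define
\begin{align*}
\phi_\xi(F)&=\nu_P(P\text{ closed},\ \alpha_c=1,\ \xi_c=\xi,\ C_U\in F)/q_\xi,\\
\chi_\xi(F)&=\nu_c(\alpha_c=1,\ \xi_c=\xi,\ C_U\in F)/q_\xi .
\end{align*}
Once the bits named here are fixed, the two sides of the link of $c$ depend on disjoint hidden variables, and so do the outer ends of $P$. Hence
\begin{equation}\label{eq:factor}
\phi_\xi(F)=\kappa\,g_c(\xi)\,Z_{P-c}(\xi y,F),\qquad\chi_\xi(F)=\kappa'\,g_c(\xi)\,\ell(\xi y,F),
\end{equation}
where $\kappa$ and $\kappa'$ do not depend on $\xi$ or $F$.

Let $\bar\alpha=\Pr[\alpha_c=1]\in\{q,1\}$, and let $\omega$ be the posterior probability that $\alpha_c=1$.
Write $\phi_0,\chi_0$ for the values at the full set $F$, and put
\[\mathit{err}=\max_{\xi,F}|\phi_\xi(F)-\chi_\xi(F)|+\max\{0,\omega-\chi_0\}.\]
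By Lemma~\ref{lem:locality}, replacing $\nu_P$ and $\nu_c$ by the posterior changes $\E\mathit{err}$ by $O(1/(q\Lambda))=O(q\bar\alpha)$.
After that replacement, the first term is at most the sum over $\xi$ of $1/q_\xi$ times the posterior probability of $\{P\text{ not closed},\alpha_c=1,\xi_c=\xi\}$.
This sum has expectation $2q\bar\alpha$.
The second term is at most the posterior probability of $\{\alpha_c=\xi_c=1\}$, which has expectation $q\bar\alpha$.
So $\E\mathit{err}=O(q\bar\alpha)$.

Conditioning on $\alpha_c=1$ multiplies the distribution of $(c,\Side,\tau_t)$ by $\omega/\bar\alpha$.
Thus $\E[\mathit{err}/\omega\mid\alpha_c=1]=O(q)$.
Given $\alpha_c=1$, with probability at least $1-\theta-O(\delta)$, the cluster $c$ is not exposed and $\mathit{err}\le\delta^3\omega$.
In that case $\chi_0\ge\omega/2>0$, $\mathit{err}\le2\delta^3\chi_0$, and $\gamma=g_c(1)/g_c(0)\ge\delta/8$.
By \eqref{eq:factor},
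\[(1+2\delta^3)\,\frac{Z_{P-c}(y,F)}{Z_{P-c}(0)}=\frac{(1+2\delta^3)\,\phi_1(F)}{\gamma\,\phi_0}\ge\frac{\chi_1(F)-2\delta^3\chi_0}{\gamma\,\chi_0}\ge\frac{\ell(y,F)}{\ell(0)}-16\delta^2 .\]
It follows that
\begin{equation}\label{eq:minus}
\frac{Z_{P-c}(y,F)}{Z_{P-c}(0)}\ge\min\Big\{1,\frac{\ell(y,F)}{\ell(0)}\Big\}-\delta\qquad\text{for all }F .
\end{equation}

\medskip\noindent\textit{Step 2: moving the probe.}
Whether \eqref{eq:minus} holds depends only on the range of $P$, the data of $P-c$, and the probe.
We make three changes, each of which alters its probability by $O(q)$.

First, by Lemma~\ref{lem:fresh}(c), we drop the conditioning on $\alpha_c=1$ and build the probe on $U$ from a fresh pattern and fresh IDs.

Second, we move this fresh probe from $U$ to the inner ends of $P$.
The link of $c$ has the range of $P$, and the two tuples have the same shape.
Each is a single hub if $P$ is an $\A$-cluster, and each has one tip per weight if $P$ is a $\B$-cluster.
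No star counted in $Z_{P-c}$ touches either tuple.
So the move is a vertex exchange, which is valid when $\xi_c=0$ and $P$ is closed.

Third, by Lemma~\ref{lem:fresh}(a), we replace the fresh probe by the own probe of $P$.
For an $\A$-cluster this uses the definition of a pattern: with a fresh index and fresh patterns $\pi_b$, the weights in $y(\beta)$ form a random pattern of the range of $P$.

\medskip\noindent\textit{Step 3: putting $c$ back.}
Let $g^\circ$ be the prior probability that $\xi_c=0$ and that all vertices of the piece of $c$, other than the outer ends of its link, are consistent.
By Lemma~\ref{lem:locality} and Markov's inequality, $\nu_P(\xi_c=0,\ P\text{ closed})\ge1-\delta$ with probability $1-O(\delta)$.
In that case
\[Z_P(y,F)\ge g^\circ Z_{P-c}(y,F),\qquad\frac{g^\circ Z_{P-c}(0)}{Z_P(0)}=\nu_P(\xi_c=0\mid P\text{ closed})\ge1-\delta .\]
So \eqref{eq:minus} for the own probe implies \eqref{eq:cavity}.
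\end{proof}

\section{The MST Lower Bound via Induction on Layers}\label{sec:induction}
In this section we show that exposure climbs at most one level per round.
It is important that $\theta$ keeps the coefficient 1 in every step, so that the errors only add up over the layers.

\subsection{Climbing One Level}
\begin{lemma}\label{lem:B}
Let $1\le j\le r$, and suppose that $\A_{j-1}$ has exposure at most $\theta$ at time $j$.
Then at time $j$, a uniformly random $P\in\B_j$ satisfies $g_P(1)\ge(1-3\delta)g_P(0)$ with probability at least $1-\theta-O(\delta)$.
In particular, $\B_j$ has exposure at most $\theta+O(\delta)$ at time $j$.
\end{lemma}
\begin{proof}
For the own probe $y$ we have $g_P(\xi)=Z_P(\xi y)$.
If $P$ is closed, then $\ell(0)>0$.
So by Theorem~\ref{thm:local}(1), $\ell(y)/\ell(0)\ge(1-\delta/a)^a\ge1-\delta$ with probability $1-O(\delta)$.
Now apply Theorem~\ref{thm:cavity}.
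\end{proof}

\begin{lemma}\label{lem:A}
Let $0\le j<r$. If $j\ge1$, suppose that $\B_j$ has exposure at most $\theta$ at time $j$. If $j=0$, put $\theta=0$.
Then $\A_j$ has exposure at most $\theta+O(\delta)$ at time $j+1$.
\end{lemma}
\begin{proof}
Let $P$ be uniform in $\A_j$, and write $\alpha,\xi,\beta$ for its bits.
Let $v$ be the hub of its own stars, $C$ the core edges of $v$, and $h=h_v^j$.
Let $(F_\beta)$ be a safe family of largest value for $v$ at time $j$, chosen as a function of $(P,\Side,\tau_j)$.
Let $Q$ be the event that all tips of the masks of $P$ are quiet at time $j+1$, and let
\[\mathcal{G}=\{\alpha=1,\ \xi=0,\ C\in F_\beta\}\cap Q .\]
Given $(\Side,\tau_j)$, whether a tip is quiet at time $j+1$ depends only on its next string, which is determined by its view.
So Lemma~\ref{lem:locality} applies to $Q$ and $\mathcal{G}$ at both times $j$ and $j+1$.
We show that $\mathcal{G}$ covers most of the event $\alpha=1$, and that $P$ is rarely exposed on $\mathcal{G}$.

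\medskip\noindent\textit{At time $j$.}
Put $\psi=\E_\beta\min\{1,Z_P(y(\beta),F_\beta)/Z_P(0)\}$, where $\beta$ is uniform.
For $j\ge1$, Theorems~\ref{thm:local}(2) and~\ref{thm:cavity} give
\[\E\psi\ge1-\theta-O(\delta).\]
This also holds for $j=0$, since at time $0$ every vertex is always consistent and so $Z_P=\ell$.

For a tip $u$ of a mask, let $S_u(y)$ be the probability over its core edges that $u$, with extra pairs $y$, is consistent at time $j$ and next sends a string that makes it quiet.
Summing \eqref{eq:quiet} over these strings gives $S_u(\{e_u\})\ge(1-\delta/a)S_u(\emptyset)$.
Let $e_u(\beta)\in\{\emptyset,\{e_u\}\}$ be what $u$ receives from its mask when $\alpha=1$.
For a common factor $\kappa$,
\begin{align*}
\nu_P(\alpha=0,\ Q)&=\kappa\,(1-q)\,Z_P(0)\prod_uS_u(\emptyset),\\
\nu_P(\mathcal{G})&=\kappa\,q(1-q)\,\E_\beta\Big[Z_P(y(\beta),F_\beta)\prod_uS_u(e_u(\beta))\Big].
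\end{align*}
There are at most $a$ tips, so $\nu_P(\mathcal{G})\ge q(1-\delta)\,\psi\,\nu_P(\alpha=0,Q)$.
By Theorem~\ref{thm:local}(1) and Lemma~\ref{lem:locality}, $\E\nu_P(\alpha=0,Q)=1-O(\delta)$.
Since $\psi\in[0,1]$, another use of Lemma~\ref{lem:locality} gives
\begin{equation}\label{eq:G}
\Pr[\mathcal{G}]\ge q\,(1-\theta-O(\delta)).
\end{equation}

\medskip\noindent\textit{At time $j+1$.}
From here on $g_P$, $\ell_u$, and $\nu_P$ refer to time $j+1$.
Let $o$ be the string that $v$ sent in round $j+1$.
Let $R(C)$ be the prior probability, given $C$, that the vertices of the interior of $P$ other than $v$ are consistent.
It does not depend on $\xi$ or $\beta$. We have
\[g_P(\xi)=\sum_C\Pr[C]\,R(C)\,\E_\beta\Big[\mathbf{1}\{X_\xi(C,\beta)\in\V(h,o)\}\prod_u\ell_u(e_u(\beta))\Big].\]
If $Q$ fails, then $\nu_P(\mathcal{G})=0$.
If $Q$ holds, then for every $\beta$ the product is within a factor $2$ of $\prod_u\ell_u(\emptyset)$.
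By safety, the terms of $g_P(0)$ with $C\in F_\beta$ then sum to at most $8g_P(1)$.
If $P$ is exposed, this is less than $\delta g_P(0)$, and so $\nu_P(\mathcal{G})\le\delta\,\nu_P(\alpha=1,\xi=0)$.
By Lemma~\ref{lem:locality},
\[\Pr[\mathcal{G}\text{ and }P\text{ is exposed}]\le\delta q+O(1/\Lambda)=O(\delta q).\]
Subtracting this from \eqref{eq:G} gives $\Pr[\alpha=1\text{ and }P\text{ is not exposed}]\ge q(1-\theta-O(\delta))$.
Since $\Pr[\alpha=1]=q$, the lemma follows.
\end{proof}

\subsection{Reaching the Root}
\begin{theorem}\label{thm:protocol}
Consider any $(r,s)$-protocol that satisfies \eqref{eq:regime}, and let $P$ be a uniformly random root.
Given $\xi_P=1$, the link of $P$ is announced with probability $O(1/s)$.
\end{theorem}
\begin{proof}
Apply Lemmas~\ref{lem:A} and~\ref{lem:B} alternately, $r$ times each.
At time $r$, with probability $1-O(r\delta)$, we get $g_P(1)\ge(1-3\delta)g_P(0)$.
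By Theorem~\ref{thm:local}(1), the hub $u$ of the link is quiet with probability $1-O(\delta)$.
For a common factor $\kappa$,
\[\nu_P(\xi_P=1)=\kappa\,q\,g_P(1)\,\ell_u(\{e_u\}),\qquad\nu_P(\xi_P=0)=\kappa\,(1-q)\,g_P(0)\,\ell_u(\emptyset).\]
So with probability $1-O(r\delta)$ we have $\nu_P(\xi_P=1)\ge q(1-4\delta)\,\nu_P(\xi_P=0)$.

Let $\mathcal{N}$ be the event that the link is not announced as an edge of weight at most $a$.
It is determined by $(P,\Side,\tau_r)$.
It holds whenever $\xi_P=0$, so $\Pr[\mathcal{N}]\ge1-q$.
By Lemma~\ref{lem:locality}, $\E\nu_P(\xi_P=0)=1-O(q)$, and
\[\Pr[\xi_P=1,\ \mathcal{N}]\ge\E\big[\mathbf{1}_{\mathcal{N}}\,\nu_P(\xi_P=1)\big]-O(1/\Lambda)\ge q\,(1-O(r\delta)).\]
Divide by $\Pr[\xi_P=1]=q$ and use $r\delta\le1/s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\eta=10^{-7}$, and suppose that such an algorithm exists.
The bound on $T$ gives $n^{\eta/T^2}\ge(\log n)^{1/\eta}\ge\log^2n$.
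Put $r=2T+2\le4T$ and $s=\lfloor n^{2\eta/T^2}\rfloor$.
For large $n$ these satisfy \eqref{eq:regime}, because $10^5r^2\cdot2\eta/T^2\le1$.
Moreover, $s$ exceeds the cost $O((n^{\eta/T^2}+T)\log n)$ of Lemma~\ref{lem:sim}.

Apply that lemma to the following distribution: choose a uniformly random root $P$, and draw $G$ conditioned on $\xi_P=1$.
All weights are at most $a+1\le n$.
By Lemma~\ref{lem:mst}, the resulting $(r,s)$-protocol announces the link of $P$ with probability at least $2/3$.
Since $s\ge\log n$, this contradicts Theorem~\ref{thm:protocol} for large $n$.
\end{proof}

\end{document}
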